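# Learning Noisy Read-once Formulas on Arbitrary Distributions: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire proved that read-once formulas with noisy gates are learnable on product distributions. On arbitrary distributions, noiseless read-once formulas are cryptographically hard to learn. This paper asks whether the noise can take the place of the independence assumption. It can, precisely when the noise rate is at least $\eta_*=0.133005\ldots$, the root of $(1-2\eta)(1-\eta)^4=1296/3125$. Above this rate, formulas of any size, depth and fan-in are learnable to error $\epsilon$ on every distribution in time $n^{O(\log(1/\epsilon))}$, and this exponent is optimal for statistical queries. At the threshold, the time is still polynomial for each fixed $\epsilon$, but statistical queries need exponent $\Omega(\epsilon^{-1/2})$. Below it, learning is cryptographically hard for a constant $\epsilon$, even for read-once formulas of five-input NAND gates.

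**Keywords:** computational learning theory, distribution-free learning, read-once formulas, noisy gates, statistical queries

## 1. Introduction

This paper determines how much internal noise makes a formula learnable with no assumption on the distribution of its inputs.

Schapire (1994) studied formulas built from product gates and weighted-sum gates. These describe Boolean formulas whose wires may fail at random and whose gates may select among their inputs at random. He gave a polynomial-time algorithm for the read-once case on any product distribution, and contrasted it with the theorem of Kearns and Valiant (1994) that read-once formulas are hard to learn on arbitrary distributions. In his work, noise is something for the learner to withstand. But the hard instances are noiseless, and noise limits what a formula can compute. Is the product assumption still needed if the noise is *guaranteed* to be present?

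Noise of a fixed rate below $1/2$ on the label alone does not help, since a reduction can supply it. Noise throughout the formula behaves differently. Suppose that every occurrence of a variable, and the output of every product gate, is flipped independently with probability $\eta$. We find three regimes.

- If $\eta>\eta_*$, then $\mathrm{poly}(1/\epsilon)\log n$ examples and $n^{O(\log(1/\epsilon))}$ time suffice on every distribution. The formula need not be read-once or of polynomial size, and the learner is agnostic. Statistical-query algorithms need exponent $\Omega(\log(1/\epsilon))$.
- If $\eta=\eta_*$, then polynomial time suffices for every fixed $\epsilon$, but statistical-query algorithms need exponent $\Omega(\epsilon^{-1/2})$.
- If $\eta<\eta_*$, then reaching a certain constant error is as hard as predicting arbitrary Boolean formulas.

For noiseless read-once formulas, the best distribution-free running time we know of is $2^{n^{1/2+o(1)}}$ (Ambainis et al., 2010). Ten Cate (2026) studies how learnability depends on the Boolean basis, including under label noise. We know of no earlier determination of a learning threshold for Schapire's class.

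The closest earlier work concerns reliable computation, a subject begun by von Neumann (1956). Exact noise thresholds for formulas were found for fan-in three by Hajek and Weller (1991), for odd fan-in by Evans and Schulman (2003), and for fan-in two by Evans and Pippenger (1998) and Unger (2008). Shutty, Wootters and Hayden (2020) allow random mixtures of formulas with binary gates. Gao, Qi and Fortes (2005) located the bifurcation of the one-variable map associated with a noisy $k$-input NAND gate, and found that $k=5$ tolerates the most noise. The number $\eta_*$ is their bifurcation point. We prove that no combination of fan-ins, unequal inputs, negations and noiseless weighted sums does better. Like Unger, we use a potential function.

The impossibility proofs just cited show that deep inputs have little effect. With bounded fan-in, one can then cut the formula at depth $O(\log(1/\epsilon))$, which leads to time $n^{\mathrm{poly}(1/\epsilon)}$. We obtain an exponentially smaller exponent, for unbounded fan-in, by proving that the formula is uniformly close to a polynomial of degree $O(\log(1/\epsilon))$. Two ideas come from approximate counting: extending a real contraction to a complex neighborhood (Peters and Regts, 2019; Shao and Sun, 2019), and truncating a Taylor series after a change of variable (Barvinok, 2016). The learner itself is low-degree regression (Linial, Mansour and Nisan, 1993; Kalai et al., 2008).

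Below the threshold, reliable computation does not by itself give hardness. The output probability of a reliable formula may vary slightly with its internal values, and a learner can exploit polynomially small variations, as Schapire's algorithm does. We therefore construct formulas whose output probability takes *exactly* two values. The construction combines restoration in the manner of Evans and Pippenger with a symmetrized version of the dual-rail logic used against side-channel attacks (Tiri and Verbauwhede, 2004).

## 2. Preliminaries

We use Schapire's two kinds of gates, both with unrestricted fan-in. A MUL gate multiplies its inputs. A LIN gate is any affine function $z+\sum_i w_iy_i$ that maps $[0,1]^k$ into $[0,1]$. For $0\le\eta<1/2$, put

$$\theta=1-2\eta,\qquad N_\eta(p)=\eta+\theta p.$$

The *$\eta$-noisy formulas* are defined inductively. Constants in $[0,1]$ and the leaves $N_\eta(x_i)$ are $\eta$-noisy. If $g_1,\ldots,g_k$ are $\eta$-noisy, then so are

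$$\mathrm{LIN}(g_1,\ldots,g_k)\qquad\text{and}\qquad N_\eta(\mathrm{MUL}(g_1,\ldots,g_k)).$$

A formula is *read-once* if no variable occurs twice.

Negation and further noise are LIN gates. Hence the class shrinks as $\eta$ grows. It contains the acceptance probability of every AND/OR/NOT formula whose wires are flipped independently at rates in $[\eta,1/2]$. A *NAND formula* is the special case built only from leaves $N_\eta(x_i)$ and five-input gates $1-N_\eta(g_1g_2g_3g_4g_5)$.

We work in the p-concept model of Kearns and Schapire (1994). An example for a target $f$ is a pair $(x,y)$, where $x\in\{0,1\}^n$ is drawn from an unknown distribution and $y\in\{0,1\}$ has conditional mean $f(x)$. The *error* of a hypothesis $\hat f$ is $\mathbf E|\hat f(x)-f(x)|$. We assume $n\ge2$ and $\epsilon\le1/2$. A *statistical query* of tolerance $\tau$ (Kearns, 1998) returns, to within $\tau$, the expectation of a chosen function of $(x,y)$ with range in $[-1,1]$.

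We write $s_i=1-2x_i$ and $\chi_S=\prod_{i\in S}s_i$. For a polynomial $P$ in the $s_i$, the norm $\|P\|_1$ is the sum of the absolute values of its coefficients. The norm $\|\cdot\|_2$ is the $L^2$ norm under the input distribution. Implied constants may depend on $\eta$.

Finally, $\eta_*$ is the unique root in $(0,1/2)$ of

$$(1-2\eta)(1-\eta)^4=6^4/5^5.\tag{1}$$

## 3. The learning algorithm

The algorithm fits a low-degree polynomial to the sample. We show in three stages that a good polynomial exists. Stage I proves that the gates do not expand small real perturbations, measured against a suitable potential. Stage II extends this to complex perturbations. Stage III extracts the polynomial.

### 3.1. A potential function

From here through Lemma 3, let $\eta=\eta_*$. Put $\xi=5(1-\eta)/6$. By (1),

$$\theta\xi^5=\xi/5=1-\eta-\xi.\tag{2}$$

Define

$$a=1-3\ln(1/\xi),\qquad u_0=0.295,\qquad M=3+\frac a{u_0},\qquad C=\frac{Mu_0}{e^{u_0}-1}.$$

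To six decimal places,

$$\theta=0.733989,\quad \xi=0.722495,\quad a=0.024867,\quad M=3.084296,\quad C=2.651698.$$

Every numerical claim below is an evaluation of an explicit function at a single point.

Let $H(p)=p\,(a+3\ln(1/p))$, with $H(0)=0$. Our potential is

$$V(p)=\min\{H(p),\ H(1-p),\ Cp,\ C(1-p)\}.$$

It is concave, symmetric about $1/2$, less than $2$, and zero exactly at $0$ and $1$. Since $3\ln2.5>C$, we have $H(p)\ge Cp$ for $p\le0.4$. Therefore

$$V(r)=\min\{H(r),\ C(1-r)\}\qquad\text{for } r\ge0.6.\tag{3}$$

In particular $V(0.6)=0.934\ldots$, and concavity and symmetry give

$$V>0.9\text{ on }[0.4,0.6],\qquad V(p)\ge2.25p\text{ on }[0,0.4],\qquad V>\tfrac14\text{ on }[\eta_*,1-\eta_*].\tag{4}$$

**Lemma 1** *For every LIN gate and all $p_i\in[0,1]$,*
$$\sum_i|w_i|V(p_i)\le V(\mathrm{LIN}(p_1,\ldots,p_k)).$$
*Also, $V(N_\sigma(p))\ge V(p)$ for every noise rate $\sigma$.*

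**Proof:** The minimum of the gate on $[0,1]^k$ is nonnegative, and this minimum plus $\sum|w_i|$ is at most $1$. So the gate is a convex combination of the constants $0$ and $1$ and, with weight $|w_i|$, of $p_i$ or $1-p_i$. Similarly, $N_\sigma(p)$ is a convex combination of $p$ and $1-p$. Both claims follow from concavity and symmetry. ■

Products are easier to handle in logarithmic coordinates, so let $\psi(u)=e^uV(e^{-u})$ for $u\ge0$.

**Lemma 2** *The following bounds hold:*

1. *$\psi(u)\le a+3u$ and $\psi(u)\le Mu$ for all $u\ge0$.*
2. *$\psi(u)\le3u$ for $u\le0.24$.*
3. *$\psi(u)\le Mu_0+b(u-u_0)$ for $u\ge0.24$ and $3\le b\le3.4$.*

**Proof:** By definition, $\psi(u)$ is at most both $a+3u$ and the convex function $C(e^u-1)$. Both equal $Mu_0$ at $u_0$. For $u\ge u_0$, the first of these bounds gives parts 1 and 3. For $u\le u_0$, we use the second. By convexity it suffices to check the endpoints of each interval, and

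$$C(e^{0.24}-1)=0.7192\ldots<0.72<Mu_0-3.4\cdot0.055=0.7228\ldots.\qquad\blacksquare$$

### 3.2. Stage I: bounding the expansion of a product gate

The next lemma is where the value of the threshold enters.

**Lemma 3** *For $p_1,\ldots,p_k\in[0,1]$, let*

$$r=1-N_{\eta_*}(p_1\cdots p_k),\qquad \Gamma=(1-2\eta_*)\sum_iV(p_i)\prod_{j\ne i}p_j.$$

*Then $\Gamma\le V(r)$. Moreover, for every open interval $J$ containing $\xi$, there is a $\lambda\in(0,1)$, independent of $k$ and the $p_i$, such that $\Gamma\le\lambda V(r)$ whenever $r\notin J$.*

**Proof:** If some $p_i=0$, then $\Gamma=0$. Otherwise put

$$u_i=\ln(1/p_i),\qquad U=\sum u_i,\qquad q=\theta e^{-U},\qquad S=\sum\psi(u_i).$$

Then $r=1-\eta-q$, and $\Gamma=qS\le MqU$ by Lemma 2.

**Case 1** *$\eta\le r\le0.4$.*

Here $qU=q\ln(\theta/q)\le\theta-q=r-\eta$. Since $0.4(M-2.25)<M\eta$, equation (4) gives $MqU<2.25r\le V(r)$.

**Case 2** *$0.4\le r\le0.6$.*

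Here $MqU\le M\theta/e<0.84<V(r)$.

**Case 3** *$r\ge0.6$.*

We compare $\Gamma$ with each term of (3). Let $\nu=C/M=0.85974\ldots$. Then $\nu e^{1+\nu}>5.52>\theta/\eta$. The tangent bound $e^U\ge e^{1+\nu}(U-\nu)$ therefore implies $U-\nu<\nu(\eta/\theta)e^U$. Multiplying by $Mq$ and rearranging gives

$$MqU<C(q+\eta)=C(1-r).\tag{5}$$

It remains to show that $S\le R(U)$, where $R=H(r)/q$ is regarded as a function of $U$. Since $dq/dU=-q$ and $dr/dU=q$,

$$R'=R-3+a+3\ln(1/r),\qquad R''=(R-3)(1+q/r).$$

At $r=0.6$ we have $R=3.49\ldots>3$, and $R'>0$ whenever $R\ge3$. Thus $R>3$ throughout this case. So $R$ is strictly convex and lies above its tangents. We use two of them.

At $U=5\ln(1/\xi)$, equation (2) gives $r=\xi$, $R=5$ and $R'=3$. Hence

$$R(U)\ge5a+3U,\quad\text{with equality only if } r=\xi.\tag{6}$$

At $U=6u_0=1.77$, we have $q=0.125022\ldots$ and $r=0.741971\ldots$. This gives $R=5.4611\ldots$ and $b:=R'=3.381\ldots$. Since $6Mu_0=5.4592\ldots$,

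$$R(U)>6Mu_0+b(U-6u_0).\tag{7}$$

Let $j$ be the number of indices with $u_i>0.24$. If $j\le5$, parts 1 and 2 of Lemma 2 give $S\le5a+3U$. If $j\ge6$, parts 2 and 3, together with $b>M$, give

$$S\le bU-j(b-M)u_0\le6Mu_0+b(U-6u_0).$$

In either event $S\le R(U)$. This proves that $\Gamma\le V(r)$.

For the last assertion, note that our bound on $\Gamma$ depends only on $r$. On $[\eta,0.6]$ it is $MqU$. On $[0.6,1-\eta]$ it is

$$q\min\bigl\{MU,\ \max\{5a+3U,\ 6Mu_0+b(U-6u_0)\}\bigr\},$$

extended by zero at $r=1-\eta$. Each bound is continuous on its interval, and is strictly below $V(r)$ unless $r=\xi$. Compactness supplies $\lambda$. ■

Now let $\eta>\eta_*$, and put $\lambda_\eta=(1-2\eta)/(1-2\eta_*)<1$. We can write $N_\eta=N_\sigma\circ N_{\eta_*}$ for some $\sigma$. Lemmas 1 and 3 and the symmetry of $V$ then give

$$(1-2\eta)\sum_iV(p_i)\prod_{j\ne i}p_j\ \le\ \lambda_\eta\,V(N_\eta(p_1\cdots p_k)).\tag{8}$$

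### 3.3. Stage II: passing to complex inputs

A formula is a polynomial, so it can be evaluated in any commutative normed complex algebra with $\|1\|=1$. We need two such algebras: the complex numbers, and the polynomials with norm $\|\cdot\|_1$.

**Lemma 4** *For each $\eta>\eta_*$ there is a $\kappa>0$ with the following property. If $f$ is $\eta$-noisy, $p\in[0,1]^n$, and $X_1,\ldots,X_n$ are elements of such an algebra with $\|X_i-p_i\|\le\kappa$, then $\|f(X)\|\le2$.*

**Proof:** Let $\rho=(1-\lambda_\eta)/72$ and $\kappa=\rho/4$. It suffices to prove, by induction, that every $\eta$-noisy $g$ satisfies

$$\|g(X)-g(p)\|\le\rho V(g(p)).\tag{9}$$

This is trivial for constants. It follows from (4) for leaves, and from Lemma 1 for LIN gates.

Suppose $g=N_\eta(g_1\cdots g_k)$, and put $v_i=g_i(p)$. If some $v_i=0$, then $g_i(X)=0$ by the inductive hypothesis, so $g(X)=g(p)$. Otherwise write $\prod v_i=e^{-U}$ and $S=\sum V(v_i)/v_i$. Expanding the product gives

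$$\Bigl\|\prod g_i(X)-\prod v_i\Bigr\|\le e^{-U}(e^{\rho S}-1)\le\rho Se^{-U}+\tfrac12\rho^2S^2e^{\rho S-U}.$$

By Lemma 2, $S\le4U$. Since $\rho\le1/8$, the last term is at most $8\rho^2U^2e^{-U/2}\le18\rho^2$, whatever the fan-in. Thus, by (8) and (4),

$$\|g(X)-g(p)\|\le\rho\lambda_\eta V(g(p))+\rho(1-\lambda_\eta)/4\le\rho V(g(p)).\qquad\blacksquare$$

### 3.4. Stage III: extracting a polynomial

**Lemma 5** *For each $\eta>\eta_*$ there is an $R_0>1$ with the following property. For every $\eta$-noisy $f$ and every $d\ge0$, some polynomial $P$ of degree at most $d$ satisfies*

$$\|P\|_1\le2^{d+1},\qquad \max_{x\in\{0,1\}^n}|f-P|\le\frac{2R_0^{-d}}{R_0-1}.$$

**Proof:** Write $f=\sum_kf_k(s)$, where $f_k$ is homogeneous of degree $k$ as a formal polynomial in $s$. Substituting $(1-ts_i)/2$ for each $x_i$ gives $\sum_kf_k(s)t^k$. Lemma 4 in the polynomial algebra, with all $p_i=1/2$, shows that

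$$\sum_k\|f_k\|_1(2\kappa)^k\le2.\tag{10}$$

Lemma 4 in the complex numbers shows that

$$\Bigl|\sum_kf_k(s)t^k\Bigr|\le2\qquad\text{if } s\in\{\pm1\}^n\text{ and }\mathrm{dist}(t,[0,1])\le2\kappa.\tag{11}$$

Put

$$\alpha=1-e^{-1/\kappa},\qquad R_0=\frac{1+\alpha}{2\alpha},\qquad \omega(\zeta)=-\kappa\ln(1-\alpha\zeta).$$

Then $\omega(0)=0$ and $\omega(1)=1$. For $|\zeta|\le R_0$, the number $1-\alpha\zeta$ has positive real part and modulus between $(1-\alpha)/2$ and $2$. Hence $\mathrm{Re}\,\omega\in[-\kappa\ln2,\,1+\kappa\ln2]$ and $|\mathrm{Im}\,\omega|\le\kappa\pi/2$. So $\omega(\zeta)$ is within $2\kappa$ of $[0,1]$.

Expand

$$\sum_kf_k(s)\,\omega(\zeta)^k=\sum_{j\ge0}c_j(s)\,\zeta^j,$$

and let $P=\sum_{j\le d}c_j$. Since $\omega(0)=0$, each $c_j$ has degree at most $j$. By (11) and Cauchy's estimate, $|c_j(s)|\le2R_0^{-j}$ on the cube. Setting $\zeta=1$ gives the error bound.

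Finally, $\omega$ has nonnegative Taylor coefficients and $\omega(1/2)\le2\kappa$. So (10) gives $\sum_j\|c_j\|_12^{-j}\le2$, and hence $\|P\|_1\le2^{d+1}$. ■

Replacing $s_i^2$ by $1$ makes $P$ multilinear without increasing its degree or norm.

### 3.5. The critical noise rate

At $\eta_*$ we have no strict contraction. However, Lemma 3 can be tight at only one output value, and this is enough.

**Lemma 6** *For every $\epsilon>0$ there is an $\eta>\eta_*$ such that every $\eta_*$-noisy formula is uniformly within $\epsilon$ of an $\eta$-noisy formula.*

**Proof:** Define the distance between $p$ and $p'$ to be $|\int_p^{p'}dv/V(v)|$, possibly infinite. It is at most $\Delta$ exactly when the two points are joined by a continuously differentiable path $p(t)$, $0\le t\le1$, with $|\dot p|\le\Delta V(p)$. Call such a path *slow*.

Let $\Delta=\epsilon/2$. Choose an open interval $J$ around $\xi$ of length at most $\Delta/2$ in this distance, and take $\lambda$ from Lemma 3. Choose $\eta$ with $0<4(\eta-\eta_*)\le(1-\lambda)\Delta/2$. By (4), for every $p$, the values $N_{\eta_*}(p)$ and $N_\eta(p)$ are at distance at most $(1-\lambda)\Delta/2$.

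Replace every $N_{\eta_*}$ in the formula by $N_\eta$, and fix an input. We claim that the old and new values of each subformula are at distance at most $\Delta$. This holds for constants and leaves. At a gate, join the old and new values of each of its inputs by a slow path. At a LIN gate, the resulting output path is slow by Lemma 1.

At a product gate, first keep the noise rate at $\eta_*$. By Lemma 3, the complemented output $r(t)$ has speed $|\dot r|/V(r)$ at most $\Delta$ inside $J$, and at most $\lambda\Delta$ outside. Suppose the interval between $r(0)$ and $r(1)$ has length $L_1$ inside $J$ and $L_2$ outside. Then $L_1/\Delta+L_2/(\lambda\Delta)\le1$, so

$$L_1+L_2\le\lambda\Delta+(1-\lambda)L_1\le(1+\lambda)\Delta/2.$$

Changing the gate's own noise rate adds at most $(1-\lambda)\Delta/2$. This proves the claim. Since $V<2$, the two outputs differ by at most $2\Delta=\epsilon$. ■

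### 3.6. Assembling the algorithm

Let $\eta>\eta_*$, and let the labels have an arbitrary conditional mean $c(x)$. Choose $d=O(\log(1/\epsilon))$ so that the error in Lemma 5 is at most $\epsilon/2$. Put $W=2^{d+1}$ and $\tau=\epsilon^2/(10W^2)$.

The algorithm draws enough examples that, with probability $1-\delta$, the empirical means of all $\chi_S$ and $y\chi_S$ with $|S|\le2d$ are accurate to within $\tau$. By Hoeffding's inequality, $O(\tau^{-2}d\log(n/\delta))$ examples suffice. It then minimizes, to within $\tau W^2$, the empirical version of

$$\mathbf E[P^2]-2\mathbf E[yP]=\|P-c\|_2^2-\|c\|_2^2$$

over multilinear $P$ of degree at most $d$ with $\|P\|_1\le W$. This is a convex quadratic program in $n^{O(d)}$ variables.

On the feasible set, the empirical and true objectives differ by at most $3\tau W^2$. So for every $\eta$-noisy $f$, the output $\hat f$ satisfies

$$\|\hat f-c\|_2^2\le(\|f-c\|_2+\epsilon/2)^2+7\tau W^2\le(\|f-c\|_2+\epsilon)^2.$$

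At $\eta_*$, we apply Lemma 6 and then this algorithm, each with accuracy $\epsilon/2$. We have proved:

**Theorem 1** *Fix $\eta\ge\eta_*$. There is an algorithm that, on every input distribution and for labels with any conditional mean $c$, outputs with probability at least $1-\delta$ a hypothesis $\hat f$ with*

$$\|\hat f-c\|_2\le\inf_{f\ \eta\text{-noisy}}\|f-c\|_2+\epsilon.$$

*In particular, its error on an $\eta$-noisy target is at most $\epsilon$.*

1. *If $\eta>\eta_*$, it uses $\mathrm{poly}(1/\epsilon)\log(n/\delta)$ examples and time $n^{O(\log(1/\epsilon))}\,\mathrm{polylog}(2/\delta)$. The same accuracy is attainable from $n^{O(\log(1/\epsilon))}$ statistical queries of tolerance $\epsilon^{O(1)}$.*
2. *If $\eta=\eta_*$, then for each fixed $\epsilon$ it uses $O(\log(n/\delta))$ examples and time polynomial in $n$ and $\log(1/\delta)$.*

Parity on $n$ bits is orthogonal to every polynomial of smaller degree. Lemmas 5 and 6 therefore also give a strong converse for reliable computation.

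**Corollary 1** *Under the uniform distribution, the supremum of $|\mathbf E[f\chi_{\{1,\ldots,n\}}]|$ over $\eta$-noisy formulas of all sizes is $2^{-\Omega(n)}$ if $\eta>\eta_*$, and tends to zero if $\eta=\eta_*$.*

## 4. The lower bounds

### 4.1. Some basic tools

Our constructions repeat variables. The substitution of Kearns et al. (1987) makes them read-once. If each of $m$ variables occurs at most $L$ times, let the distribution supply $L$ identical copies of $x$, and give each occurrence its own copy. This uses $Lm$ variables, and dummy variables can be added. The distribution can supply negated variables and constant bits in the same way.

The next lemma is the standard argument for parities (Kearns, 1998; Blum et al., 1994).

**Lemma 7** *Let $x$ be uniform, and let $\alpha+\beta\chi_S$, for $S$ in a family $\mathcal S$ of nonempty sets, be p-concepts. An algorithm that learns each of them to error less than $|\beta|/2$, with probability at least $2/3$, needs at least $\tau^2(2|\mathcal S|/3-1)$ statistical queries of tolerance $\tau$.*

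**Proof:** Whenever the tolerance permits, answer a query $q$ as though the target were the constant $\alpha$. This answer is off by $\beta\,\mathbf E[(q(x,1)-q(x,0))\chi_S]$. Since $|\beta|\le1/2$, Parseval's identity shows that it is impermissible for at most $\tau^{-2}$ sets $S$.

Fix the coins of an algorithm that makes $T$ queries. It outputs the same hypothesis on all but $T\tau^{-2}$ targets. Distinct targets are at $L^1$ distance $|\beta|$, so this hypothesis is good for at most one. Averaging over the coins gives $2|\mathcal S|/3\le T\tau^{-2}+1$. ■

Feeding five copies of a formula to a NAND gate applies the decreasing map

$$\varphi(p)=1-\eta-\theta p^5.$$

From now on, $\xi$ denotes the fixed point of $\varphi$. By (2), this agrees with our earlier notation at $\eta_*$. Let $\Phi=\varphi\circ\varphi$.

**Lemma 8**

1. *If $0<\eta<\eta_*$, then $\Phi$ has exactly three fixed points $\xi_-<\xi<\xi_+$, and $\varphi$ exchanges $\xi_-$ and $\xi_+$. The iterates of $\Phi$ converge to $\xi_-$ on $[0,\xi)$ and to $\xi_+$ on $(\xi,1]$, uniformly on compact subsets.*
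2. *If $\eta=\eta_*$, then $\Phi(\xi+t)=\xi+t-4t^3/\xi^2+O(t^4)$.*

**Proof:** We have $|\varphi'(\xi)|=5(1-\eta-\xi)/\xi$. This exceeds $1$ exactly when $\xi<5(1-\eta)/6$. Evaluating $\varphi$ at $5(1-\eta)/6$ shows that this is equivalent to $\eta<\eta_*$. In that case $\Phi'(\xi)>1$. Since $\Phi(0)>0$ and $\Phi(1)<1$, there is a fixed point on each side of $\xi$.

The Schwarzian derivative of $\varphi$ is $-12/p^2<0$, and negativity of the Schwarzian is preserved by composition. So $(\Phi')^{-1/2}$ is strictly convex on $(0,1]$, and $\Phi'=1$ at no more than two points. By Rolle's theorem there are at most three fixed points. The rest of part 1 follows because $\varphi$ is decreasing and $\Phi$ is increasing.

At $\eta_*$, equation (2) gives $\varphi(\xi+t)=\xi-t-2t^2/\xi-2t^3/\xi^2+O(t^4)$. Composing this with itself proves part 2. ■

### 4.2. Computing parity with a small signal

**Lemma 9** *Let $\chi=s_1\cdots s_k$, where $k\ge2$. In each of the following cases, some $\eta$-noisy formula equals $\alpha+\beta\chi$ on the cube, for a constant $\alpha$.*

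1. *For any $\eta<1/2$, with $\beta=\theta(\theta/2)^k$ and $2^{k-1}$ occurrences of each variable.*
2. *For $\eta=\eta_*$, with $\beta=\Omega(k^{-2})$.*

**Proof:** For part 1, average the $2^{k-1}$ noisy conjunctions that test for the strings of even parity. A noisy copy of $x$ has even parity with probability $(1+\theta^k\chi)/2$. So the average is $\eta+\theta2^{-k}(1+\theta^k\chi)$.

For part 2, let $G(t)=\Phi(\xi+t)-\xi$. By Lemma 8, $G(t)^{-2}-t^{-2}$ tends to $8/\xi^2=15.3\ldots$ as $t\to0$. Fix $t_0\in(0,0.1]$ such that this difference lies in $[15,16.5]$ for $0<|t|\le t_0$. Note that $G$ preserves signs and maps $[-t_0,t_0]$ into itself.

Let $T=\lceil3k^2/t_0^2\rceil$ and $A=(15T)^{-1/2}=\Theta(1/k)$. If $t_0/(2k)\le|t|\le t_0$, then $t^{-2}\le1.5T$, so the $T$-th iterate satisfies $15T\le G^T(t)^{-2}\le18T$. Therefore the sequence

$$\sigma(i)=G^T\bigl(t_0(i+\tfrac12)/k\bigr),\qquad -k\le i\le k-1,$$

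is increasing, lies in $[-A,-0.9A]$ for $i<0$, and lies in $[0.9A,A]$ for $i\ge0$.

Let $\ell=x_1+\cdots+x_k$. For $1\le j\le k$, the quantity $\xi+t_0(\ell-j+\frac12)/k$ is an affine function of the leaves $N_\eta(x_i)$. On all of $[0,1]^k$, this function stays within $t_0+t_0/\theta<0.24$ of $\xi$, so it is a LIN gate. Applying $\Phi^T$ gives a formula $g_j$ with value $\xi+\sigma(\ell-j)$.

Consider the $k\times k$ matrix $D_{\ell j}=\sigma(\ell-j)-\sigma(\ell-1-j)$, for $1\le\ell,j\le k$. Its entries are nonnegative, its row sums are at most $2A$, and its diagonal entries are at least $1.8A$. By diagonal dominance, the system $\sum_jD_{\ell j}c_j=2(-1)^\ell$ has a solution with $|c_j|\le2/(1.6A)$. Telescoping shows that

$$\sum_jc_j\,\sigma(\ell-j)=\text{constant}+(-1)^\ell\qquad(0\le\ell\le k).$$

Let $\beta=1/\sum|c_j|=\Omega(k^{-2})$. Take the convex combination that gives weight $\beta|c_j|$ to $g_j$ if $c_j\ge0$, and to $1-g_j$ otherwise. Its value is a constant plus $\beta\chi$. ■

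### 4.3. Exact simulation below the threshold

Fix $0<\eta<\eta_*$. We write Boolean formulas over binary OR and NOT, with constants allowed, and count only OR gates in the depth.

**Lemma 10** *There is a $\gamma>0$ such that, for each $d$, there are numbers $v_0,v_1$ with $|v_1-v_0|\ge\gamma$ and the following property. For every Boolean formula $A$ of depth at most $d$, some NAND formula with $2^{O(d+1)}$ leaves, each reading a literal or a constant bit, has value exactly $v_{A(x)}$ at every $x$.*

**Proof:** We first build reliable gates. We then use symmetry to remove all dependence on internal values.

*Reliable gates.* Name the points $\xi_-,\xi_+$ as $\xi_0,\xi_1$, in an order for which

$$\ln\xi=(1-\mu)\ln\xi_0+\mu\ln\xi_1\quad\text{with } 0<\mu\le1/2.$$

Choose $j_0\in\{0,1\}$ with $j_0<5\mu<j_0+2$. Consider five numbers, of which $j$ equal $\xi_1$ and the rest equal $\xi_0$. Their geometric mean is strictly on the $\xi_0$ side of $\xi$ if $j=j_0$, and strictly on the $\xi_1$ side if $j\ge j_0+2$.

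Choose closed intervals $I_0,I_1$, with $\xi_0,\xi_1$ in their respective interiors, that avoid $\xi$ and are so small that this remains true for numbers taken from these intervals. Let $\gamma$ be the distance between them. By Lemma 8, the following hold for a sufficiently large constant $t$.

- The map $\Phi^t\circ\varphi$ sends $I_0$ into $I_1$, and $I_1$ into $I_0$.
- Since $\eta<\xi<1-\eta$, one of $\Phi^t(\eta)$ and $\Phi^t(1-\eta)$ is a point $e_0\in I_0$, and the other is a point $e_1\in I_1$.
- On arguments from $I_0\cup I_1$, the symmetric function
$$Q(y_1,y_2,y_3,y_4)=\Phi^t\bigl((y_1y_2y_3y_4\,e_{j_0})^{1/5}\bigr)$$
has its value in $I_0$ if all arguments are in $I_0$, and in $I_1$ if at least two are in $I_1$.

The function $Q$ is one NAND gate followed by $2t-1$ applications of $\varphi$. Read $I_0$ as false and $I_1$ as true. Then $\Phi^t\circ\varphi$ simulates NOT, and $Q(y,y,y',y')$ simulates OR. So every Boolean function of four bits is simulated by a tree of NAND gates of constant size.

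*A symmetric gate.* Let $Y$ be the Boolean function that is $1$ exactly on $1001$, on $0110$, and on the four strings of weight three. It is invariant under the group

$$K=\{\mathrm{id},\ (12)(34),\ (13)(24),\ (14)(23)\}.$$

Let $Z_0$ simulate $Y$, and let $Z(y)$ be $Q$ applied to the four values $Z_0(\pi y)$, $\pi\in K$. Then $Z$ also simulates $Y$. Because $Q$ is symmetric, $Z$ is invariant under $K$ *as a real function*.

*The induction.* Call a pair $v=(v_0,v_1)\in I_0\times I_1$ a *code*. A formula *carries* $A$ in code $v$ if its value is exactly $v_{A(x)}$ for every $x$. Literals and constants are carried in code $(e_0,e_1)$, by applying $\Phi^t$ to a suitable leaf.

Suppose that all functions of depth at most $d$ are carried in one code $v$. Let $A$ and $B$ be two of them. Their negations $\bar A$ and $\bar B$ also have depth at most $d$. Apply $Z$ to formulas carrying

$$(A,\ B,\ \bar A,\ \bar B).$$

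The pattern is $1100$ or $0011$ when $A=B$, and is $1001$ or $0110$ otherwise. Each of these pairs is an orbit of $K$. So the result carries $A\oplus B$ in a code $v'$ that depends only on $v$. By making other choices of the two functions, we also carry $A$, $B$, $\bar A$, $\bar B$, $\overline{A\oplus B}$, $0$ and $1$ in code $v'$.

Now apply $Z$ to formulas carrying, in code $v'$, each of

$$(A,\ B,\ A\oplus B,\ 1)\qquad\text{and}\qquad(\bar A,\ \bar B,\ \overline{A\oplus B},\ 0).$$

The first pattern has weight three if $A\vee B$ holds, and weight one otherwise. For the second pattern the reverse is true. The strings of weight one form a single orbit of $K$, as do those of weight three. So the two results carry $A\vee B$ and its negation in a common code $v''$, which depends only on $v$.

Every function of depth at most $d+1$ has one of these two forms. The size has grown by a constant factor, so the induction is complete. ■

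### 4.4. Assembling the lower bounds

For any $\eta$, take the largest $k$ with $\theta(\theta/2)^k>2\epsilon$. If $n^{-c}\le\epsilon\le c$ for a small constant $c$, then $k=\Theta(\log(1/\epsilon))$ and $2\le k\le\frac12\log_2n$. Part 1 of Lemma 9 then gives read-once formulas for all parities of $k$ out of $m=\lfloor n/2^{k-1}\rfloor\ge\sqrt n$ variables. Lemma 7 applies with $|\mathcal S|=\binom mk=n^{\Omega(k)}$.

At $\eta_*$, part 2 of Lemma 9 permits $k=\lfloor c/\sqrt\epsilon\rfloor$. The size of the formula depends only on $k$. So for fixed $\epsilon$ we may take $m=\Omega(n)$, and $|\mathcal S|=\Omega(n^k)$.

Below $\eta_*$, let $\epsilon_0=\gamma/8$. Every parity of $m$ bits has depth $O(\log m)$. Lemma 10 therefore represents all of them, with the same $\alpha$ and $\beta$ and with $|\beta|\ge\gamma/2$, by read-once NAND formulas on $n=m^{O(1)}$ variables. Lemma 7 applies with $|\mathcal S|=2^m-1$.

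More generally, let $A$ be an unknown Boolean formula of size polynomial in $m$. It has an equivalent formula of depth $O(\log m)$ (Spira, 1971). The numbers $v_0,v_1$ depend only on $\eta$ and this depth bound, and are computable in polynomial time when $\eta$ is rational. Given an example $(x,A(x))$, copy the literals of $x$ as in Section 4.1, and output label $1$ with probability $v_{A(x)}$. This is an example for a read-once NAND formula on $m^{O(1)}$ variables.

Given a hypothesis of error $\epsilon_0$ for that formula, predict the bit $b$ for which $v_b$ is nearer to its value. A wrong prediction requires a deviation of at least $\gamma/2$, so by Markov's inequality it has probability at most $1/4$. Kearns and Valiant (1994) proved that such a polynomial-time, distribution-free predictor for Boolean formulas yields randomized polynomial-time algorithms for inverting RSA, factoring Blum integers and recognizing quadratic residues. We have proved:

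**Theorem 2** *Consider distribution-free learning of read-once $\eta$-noisy formulas on $n$ variables to error $\epsilon$, with success probability at least $2/3$. There is a constant $c=c(\eta)>0$ for which the following hold.*

1. *For every $\eta<1/2$ and $n^{-c}\le\epsilon\le c$, at least $\tau^2n^{\Omega(\log(1/\epsilon))}$ statistical queries of tolerance $\tau$ are needed.*
2. *For $\eta=\eta_*$ and each fixed sufficiently small $\epsilon$, the number needed is $\Omega(\tau^2n^{\lfloor c/\sqrt\epsilon\rfloor})$ as $n\to\infty$.*
3. *For $0<\eta<\eta_*$ and $\epsilon=c$, the number needed is at least $\tau^22^{n^{\Omega(1)}}$, even for NAND formulas. If $\eta$ is rational, any polynomial-time learner for these formulas, with polynomial-time evaluable hypotheses, solves the three cryptographic problems above in randomized polynomial time.*

Since the class grows as $\eta$ decreases, rationality is immaterial for the full class. Theorems 1 and 2 together answer our question.

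**Corollary 2** *Assume that factoring Blum integers is hard for randomized polynomial time. Then read-once $\eta$-noisy formulas are learnable on arbitrary distributions, in polynomial time for every fixed error, if and only if $\eta\ge\eta_*$.*

## 5. Conclusion and open problems

For Schapire's formulas and any fixed error, noise of rate at least $\eta_*$ can replace the assumption of independent inputs. Under standard cryptographic assumptions, no smaller rate can.

We have not determined the exponent at the threshold. Lemma 6 shows only that it is finite, while Theorem 2 gives $\Omega(\epsilon^{-1/2})$ for statistical queries. Is it polynomial in $1/\epsilon$? Similarly, the constant in our degree bound is exponential in $1/(\eta-\eta_*)$, and we do not know whether a polynomial suffices.

Our algorithm uses the noise on the variables, since without it a single large conjunction has no uniform approximation of constant degree. Does the same learning threshold hold when only the gates are noisy? Finally, our proofs rely on the independence of the noise in different subformulas. What happens for circuits, in which a noisy value can be reused?

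## References

Ambainis, A., Childs, A. M., Reichardt, B. W., Špalek, R., and Zhang, S. (2010). Any AND-OR formula of size $N$ can be evaluated in time $N^{1/2+o(1)}$ on a quantum computer. *SIAM Journal on Computing*, 39(6):2513–2530.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *26th ACM Symposium on Theory of Computing*, pages 253–262.

Evans, W. and Pippenger, N. (1998). On the maximum tolerable noise for reliable computation by formulas. *IEEE Transactions on Information Theory*, 44(3):1299–1305.

Evans, W. and Schulman, L. J. (2003). On the maximum tolerable noise of $k$-input gates for reliable computation by formulas. *IEEE Transactions on Information Theory*, 49(11):3094–3098.

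Gao, J. B., Qi, Y., and Fortes, J. A. B. (2005). Bifurcations and fundamental error bounds for fault-tolerant computations. *IEEE Transactions on Nanotechnology*, 4(4):395–402.

Hajek, B. and Weller, T. (1991). On the maximum tolerable noise for reliable computation by formulas. *IEEE Transactions on Information Theory*, 37(2):388–391.

Kalai, A. T., Klivans, A. R., Mansour, Y., and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6):1777–1805.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006.

Kearns, M., Li, M., Pitt, L., and Valiant, L. (1987). On the learnability of Boolean formulae. In *19th ACM Symposium on Theory of Computing*, pages 285–295.

Kearns, M. and Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48(3):464–497.

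Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95.

Linial, N., Mansour, Y., and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620.

Peters, H. and Regts, G. (2019). On a conjecture of Sokal concerning roots of the independence polynomial. *Michigan Mathematical Journal*, 68(1):33–55.

Schapire, R. E. (1994). Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14:47–81.

Shao, S. and Sun, Y. (2019). Contraction: a unified perspective of correlation decay and zero-freeness of 2-spin systems. arXiv:1909.04244.

Shutty, N., Wootters, M., and Hayden, P. (2020). Tight limits on nonlocality from nontrivial communication complexity; a.k.a. reliable computation with asymmetric gate noise. In *61st IEEE Symposium on Foundations of Computer Science*. arXiv:1809.09748.

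Spira, P. M. (1971). On time-hardware complexity tradeoffs for Boolean functions. In *4th Hawaii Symposium on System Sciences*, pages 525–527.

ten Cate, B. (2026). Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961.

Tiri, K. and Verbauwhede, I. (2004). A logic level design methodology for a secure DPA resistant ASIC or FPGA implementation. In *Design, Automation and Test in Europe*, pages 246–251.

Unger, F. (2008). Noise threshold for universality of two-input gates. *IEEE Transactions on Information Theory*, 54(8):3693–3698.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press.
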